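\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
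\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bxi}{\bm{\xi}}\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bep}{\bm{\epsilon}}
\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cX}{\mathcal{X}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\Q}{\mathsf{Q}}
\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\Err}{Err}

\begin{document}

\title{Gaussian Universality for Robust 1-bit Compressive Sensing with Partial Circulant Matrices and Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $m\times n$ partial Gaussian circulant matrix can be applied in $O(n\log n)$ time, and in 1-bit compressive sensing experiments it performs much like an i.i.d.~Gaussian matrix. Existing guarantees match the Gaussian ones only up to constant or logarithmic factors. In this paper, we prove that with random row sampling and a randomly signed Hadamard pre-processing step, a randomly signed circulant matrix matches the Gaussian matrix to leading order. Consider any quantity built from Lipschitz functions of the measurements by a bounded number of maxima, minima and log-partition sums over $e^{M}$ choices, where $M\ge m$. We show that it concentrates around its Gaussian value, with a bias of $\sqrt{M}(M/n)^{1/4}\,\mathrm{polylog}(n)$ against a natural scale of $\sqrt M$. No convexity, separability or flatness is assumed. For general Lipschitz generative models, it follows that the optimal uniform error under adversarial noise, the value of the correlation-based objective, and the mutual information are those of the Gaussian matrix, leading constants included. The theorem also covers the subsampled product of three randomized Hadamard transforms.
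\end{abstract}

\section{Introduction}

Compressive sensing (CS) recovers a high-dimensional vector from few linear measurements by exploiting its structure, such as sparsity \cite{FR} or membership in the range of a generative model \cite{Bora}. In 1-bit CS \cite{BB}, only the sign of each measurement is kept.

The theory is most complete when the sensing matrix has i.i.d.~Gaussian entries. For that ensemble, one knows uniform guarantees \cite{LGTS}, embedding theorems with sharp constants \cite{Gordon}, and in many cases the exact asymptotic error \cite{TAH,Barbier}. However, a dense matrix costs $mn$ operations to apply, whereas a partial circulant matrix costs $O(n\log n)$.

In the experiments of Liu, Ghosh, Han and Scarlett \cite{LGHS}, the two ensembles give almost the same reconstruction error. This suggests a stronger question than whether their sample complexities have the same order: does the fast matrix lose anything at all? We show that, to leading order and for noise-robust notions of performance, it does not. It suffices to sample the rows at random and to use the Hadamard pre-processing suggested in \cite{LGHS}.

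\subsection{Related Work}

It is shown in \cite{LGHS} that a correlation-based decoder recovers a fixed signal in the range of an $L$-Lipschitz generative model with $k$ inputs, to accuracy $\rho$, from roughly $k\log L/\rho^2$ noisy 1-bit circulant measurements. The proof needs an $\ell_\infty$ bound that confines $k$ to about $n^{1/4}$. Uniform recovery and larger $k$ are left open there. For sparse signals, \cite{DJR} gives uniform guarantees up to sparsity about $\sqrt n$, and \cite{DM} uses dithering to obtain bounds that are optimal up to logarithms. The corresponding Gaussian theory for generative priors is developed in \cite{LGTS,MWL}.

Fast embeddings have a large literature. Circulant binary embeddings are analyzed in \cite{Yu,Oymak}. Gordon's theorem is extended to structured matrices, up to logarithms, in \cite{ORS}, building on \cite{KW,KMR}. Products of randomized Hadamard transforms are restricted isometries of optimal order up to sparsity about $\sqrt n$ \cite{AR}. The recent works \cite{SX,KN} study Hadamard-based embeddings with the Gaussian order of target dimension, and quantized fast embeddings, respectively. A product of three such transforms is a common practical substitute for a dense random matrix \cite{AILRS,ORF}. The work closest to ours is that of Dirksen, Mendelson and Stollenwerk \cite{DMS}. They show that a double circulant matrix shares two properties of the Gaussian matrix, namely $\ell_1$ concentration and spreading of coordinates, and they anticipate that this Gaussian behavior has wider applications. These results concern specific properties of the matrix, whereas we compare a whole class of quantities at the level of leading constants.

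Universality of leading constants was observed empirically by Donoho and Tanner \cite{DT}. It has been proved for matrices with independent entries \cite{OT} or independent rows \cite{MS}. For structured matrices, it is known for separable regularizers and message passing algorithms \cite{DSL,WZF}, and for basis pursuit \cite{Proj}. To our knowledge, no earlier universality result for fast matrices covers arbitrary non-convex priors or guarantees that hold uniformly over the signal.

Our proof borrows several ideas. Splitting a well-spread vector into a small sparse part and a flat part follows \cite{DMS}. Our covering estimate is Maurey's empirical method as used in \cite{RV}, and the chaining of a decoupled chaos follows \cite{KMR}. Smoothing a maximum and then interpolating is the method of Chatterjee \cite{Chat}; see \cite{PT} for min-max statistics.

\subsection{Contribution}

Our main technical result, Lemma~\ref{lem:key}, shows that the bilinear form of the fast matrix is uniformly close to a process whose covariance is almost that of the Gaussian matrix. From it we derive a universality theorem, Theorem~\ref{thm:main}. All logarithmic losses appear in the ratio $n/m$, and none appears in the number of measurements. We then obtain:
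\begin{itemize}
\item Gordon's embedding theorem with its leading constant (Corollary~\ref{cor:gordon});
\item a two-sided comparison of the optimal uniform 1-bit recovery errors, which gives uniform recovery with no $\ell_\infty$ assumption for $k$ up to $n/\mathrm{polylog}(n)$ (Corollary~\ref{cor:uniform});
\item exact asymptotics for the decoder of \cite{LGHS}, and universality of the mutual information for every prior on the signal set (Corollary~\ref{cor:exact}).
\end{itemize}

\subsection{Notation}

We write $[n]=\{0,\dots,n-1\}$, and take $n\ge4$ to be a power of two, padding signals with zeros if necessary. The circulant matrix $\bC_\bg$ has entries $\bC_\bg(i,j)=g_{j-i}$, with indices modulo $n$. The matrix $\bD_{\bxi}$ is diagonal with diagonal $\bxi$, the matrix $\bR_\Omega$ restricts to the coordinates in $\Omega$, and $\bH$ is the orthogonal Walsh--Hadamard matrix. We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, $\circ$ for the entrywise product, and $B_2^n$ for the unit ball. The $\ell_2$ norm of the $M$ largest entries of $\by$ in modulus is $\|\by\|_{[M]}$. The Gaussian width of $\cK$ is $\omega(\cK)=\E\sup_{\bx\in\cK}\langle\bh,\bx\rangle$, where $\bh\sim\mathcal N(\mathbf 0,\bI_n)$.

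The letters $C,c$ denote positive absolute constants, and $C_d$ depends only on $d$. We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le C(\log n)^{C}\,b$. For a random variable $X$, let $\|X\|_{\log}=(\E|X|^{\log n})^{1/\log n}$. By Markov's inequality, $|X|\le e^4\|X\|_{\log}$ with probability at least $1-n^{-4}$.

\section{Problem Setup}\label{sec:setup}

\begin{itemize}
\item Let $\bg\sim\mathcal N(\mathbf 0,\bI_n)$, let $\bep,\bxi,\bze$ be Rademacher vectors, and let $\bPi$ be a uniformly random permutation matrix. We consider three designs, each with $|\Omega|=m$ and all random objects independent:
\begin{align}
\bA&=\bR_\Omega\bC_\bg\bD_{\bxi}\bH\bD_{\bep}, &&\Omega\text{ uniformly random};\tag{D1}\\
\bA&=\bR_\Omega\bC_\bg\bPi\bD_{\bze}\bH\bD_{\bxi}\bH\bD_{\bep}, &&\Omega\text{ arbitrary and fixed};\tag{D2}\\
\bA&=\sqrt n\,\bR_\Omega\bH\bD_{\bze}\bH\bD_{\bxi}\bH\bD_{\bep}, &&\Omega\text{ uniformly random}.\tag{D3}
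\end{align}
Design (D1) is the matrix of \cite[Remark~1]{LGHS} with random rows. Design (D2) permits any prescribed rows. Each design, and its transpose, can be applied in $O(n\log n)$ time. For (D1), we use the convention $\bze:=\bg$.

\item The benchmark $\bW\in\R^{m\times n}$ has i.i.d.~$\mathcal N(0,1)$ entries and is independent of $\bA$.

\item The signal $\bx^*$ lies in a subset $\cK$ of the unit sphere, and $\cK_0\subseteq\cK$ is a smallest $n^{-2}$-net. If $\cK$ is the range of an $L$-Lipschitz generative model $G$ on the ball $B_2^k(r)$ of radius $r$, then $\log|\cK_0|\le k\log(1+2Lrn^2)$.

\item Under {\em random noise}, we observe $\bb=\theta(\bA\bx^*)$, where $\theta(\by)_i=\tau_i\sign(y_i+e_i)$. The pairs $(\tau_i,e_i)\in\{\pm1\}\times\R$ are i.i.d.~and independent of everything else. We set $\lambda=\E[\theta(h)h]$ for $h\sim\mathcal N(0,1)$. The decoder of \cite{LGHS} maximizes $\bb^T\bA\bx$ over $\bx\in\cK$.

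\item Under {\em adversarial noise}, a fixed fraction $\varsigma\ge0$ of the bits may be flipped, and noise of norm up to $\eta\sqrt m$ may be added before quantization. For $\tilde\bb\in\{\pm1\}^m$, let $\cC_{\tilde\bb}$ be the set of $\by\in\R^m$ such that $\sign(\by)$ and $\tilde\bb$ differ in at most $\varsigma m$ places. The optimal uniform error of a matrix $\bB$ is
\[
\Err_\bB(\eta)=\inf_{\hat\bx:\{\pm1\}^m\to\cK}\ \sup\big\{\|\hat\bx(\tilde\bb)-\bx\|_2:\ \bx\in\cK,\ \tilde\bb\in\{\pm1\}^m,\ \dist(\bB\bx,\cC_{\tilde\bb})\le\eta\sqrt m\big\}.
\]
\end{itemize}

We treat these performance measures together through the following class of functions. A {\em quantifier} over a finite set $S$, with parameter $\beta\in[-\infty,\infty]\setminus\{0\}$, maps $(\varphi_s)_{s\in S}$ to $\beta^{-1}\log\sum_se^{\beta\varphi_s}$. The values $\beta=\infty$ and $\beta=-\infty$ stand for the maximum and the minimum.

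\begin{definition}\label{def:crit}
A {\em criterion of order $d$ and size $M$} is a function of $\bB\in\R^{m\times n}$ of the form
\[
\Phi(\bB)=\Q_1\Q_2\cdots\Q_d\ f_s(\bB\bX_s),\qquad s=(s_1,\dots,s_d)\in S=S_1\times\dots\times S_d .
\]
Here $|S|\le e^M$, each $\Q_i$ is a quantifier over $s_i\in S_i$, each $\bX_s\in\R^{n\times d}$ satisfies $\|\bX_s\|\le1$, and each $f_s:\R^{m\times d}\to\R$ is $1$-Lipschitz in the Frobenius norm.
\end{definition}

The dependence of $f_s$ and $\bX_s$ on $s$ is arbitrary. In particular, prior weights and constraints linking the $s_i$ can be absorbed into $f_s$. Fewer quantifiers or columns are obtained by using singleton sets or zero columns. Every criterion is $1$-Lipschitz in $\|\cdot\|_{\rm F}$.

\section{Main Results}

The Gaussian process $\langle\bu,\bW\bx\rangle$ has covariance $\langle\bu,\bu'\rangle\langle\bx,\bx'\rangle$. The following lemma shows that the fast designs reproduce this covariance on exponentially large sets, using the randomness of $\bze$ alone.

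\begin{lemma}\label{lem:key}
Let $\bA$ be any of (D1)--(D3), and let $M$ be an integer with $\max\{m,\log n\}\le M\le cn/\log^4n$. Let $\cU\subset B_2^m$ and $\cX\subset B_2^n$ have at most $e^M$ elements each. There are vectors $\bc(\bu,\bx)\in\R^n$ and an event $\cE$ of probability $1-O(n^{-3})$, all determined by the randomness other than $\bze$, such that on $\cE$, for all $\bu,\bu'\in\cU$ and $\bx,\bx'\in\cX$,
\begin{equation}\label{eq:cov}
\big|\langle\bc(\bu,\bx),\bc(\bu',\bx')\rangle-\langle\bu,\bu'\rangle\langle\bx,\bx'\rangle\big|\lesssim\sqrt{M/n}.
\end{equation}
For (D2) and (D3), we also have $\|\bc(\bu,\bx)\|_\infty\lesssim n^{-1/2}$. Moreover, with probability $1-O(n^{-3})$,
\begin{equation}\label{eq:approx}
\max_{\bu\in\cU,\,\bx\in\cX}\big|\langle\bu,\bA\bx\rangle-\langle\bze,\bc(\bu,\bx)\rangle\big|\lesssim M/\sqrt n .
\end{equation}
\end{lemma}

Lemma~\ref{lem:key} leads to our main theorem.

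\begin{theorem}\label{thm:main}
There is an absolute constant $C$, and for each $d$ a constant $C_d$, such that the following holds with $\Lambda=C_d\log^Cn$. Let $m\le M\le n/\Lambda$, let $\Phi$ be a criterion of order $d$ and size $M$, and let $\bA$ be any of (D1)--(D3). Set
\[
\Delta=\Lambda\sqrt M\,(M/n)^{1/4}.
\]
Then, for every $t\ge0$,
\begin{equation}\label{eq:main}
\PP\big(|\Phi(\bA)-\E\Phi(\bW)|>\Delta+t\big)\le2e^{-t^2/2}+n^{-2}.
\end{equation}
\end{theorem}

Apart from the terms $\Delta$ and $n^{-2}$, this is the concentration inequality satisfied by $\Phi(\bW)$ itself. Measurement vectors have norm about $\sqrt m$, so the two ensembles agree to leading order when $\Delta=o(\sqrt m)$. The Gaussian value need not be known.

In the corollaries below, $\bA$ is any of (D1)--(D3), we take $d=3$ and $M=m+2\log|\cK_0|$, and we assume $M\le n/\Lambda$. For a generative model with $k\log(2+Lr)=O(m)$, we have $M=O(m\log n)$, and hence
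\[
\Delta/\sqrt m\le(m/n)^{1/4}\,\mathrm{polylog}(n).
\]
The same bound holds for the set of $O(m)$-sparse unit vectors.

\begin{corollary}\label{cor:gordon}
With probability at least $1-4e^{-t^2/2}-3n^{-2}$,
\[
\sup_{\bx\in\cK}\big|\|\bA\bx\|_2-\sqrt m\big|\le\omega(\cK)+\Delta+t+2 .
\]
\end{corollary}

\begin{corollary}\label{cor:uniform}
Let $\rho>0$ and $\eta,t\ge0$. Put $\eta'=\eta+(\Delta+t+3)/\sqrt m$ and $p_t=1-2e^{-t^2/2}-2n^{-2}$.
\begin{enumerate}
\item[(i)] If $\PP(\Err_\bW(\eta')\le\rho)\ge\frac12$, then $\PP(\Err_\bA(\eta)\le\rho+\frac1n)\ge p_t$.
\item[(ii)] If $\PP(\Err_\bW(\eta)>\rho+\frac1n)\ge\frac12$, then $\PP(\Err_\bA(\eta')>\rho)\ge p_t$.
\item[(iii)] Let $\cK=G(B_2^k(r))$, $\rho<1$ and $\varsigma\le c\rho$. If
\[
m\ge C\,\frac k\rho\log\Big(2+\frac{Lr}\rho\Big)\qquad\text{and}\qquad\Delta+t+3\le c\rho^{3/2}\sqrt m,
\]
then $\Err_\bA(c\rho^{3/2})\le\rho+\frac1n$ with probability at least $p_t$.
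\end{enumerate}
\end{corollary}

Parts (i) and (ii) say that, with the same number of measurements, the two ensembles have the same trade-off between noise and uniform error, up to a vanishing shift. The first condition in (iii) is the Gaussian sample complexity of \cite{LGTS}. For fixed $\rho$ and large $m$, the second allows $m$, and hence $k$, to be as large as $n/\mathrm{polylog}(n)$.

\begin{corollary}\label{cor:exact}
Fix the law of the random noise, and consider a sequence of problems with $m\to\infty$, $\Delta=o(\sqrt m)$ and $\omega(\cK)=O(\sqrt m)$.
\begin{enumerate}
\item[(i)] For any deterministic $\bx^*\in\cK$ and non-empty $\cK'\subseteq\cK$,
\[
\sup_{\bx\in\cK'}\frac1m\bb^T\bA\bx-\Gamma(\cK')\to0\ \text{ in probability},\quad\text{where }\ \Gamma(\cK')=\E\sup_{\bx\in\cK'}\Big\langle\lambda\bx^*+\frac{\bh}{\sqrt m},\bx\Big\rangle .
\]
\item[(ii)] Suppose that $y\mapsto\log\PP(\theta(y)=b)$ is Lipschitz for $b=\pm1$. Then, for any prior distribution of $\bx^*$ on $\cK$,
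\[
I\big(\bx^*;\theta(\bA\bx^*)\mid\bA\big)=I\big(\bx^*;\theta(\bW\bx^*)\mid\bW\big)+o(m).
\]
\end{enumerate}
\end{corollary}

By (i), the correlation-based decoder avoids, with high probability, any set $\cK'$ for which $\Gamma(\cK)-\Gamma(\cK')$ stays bounded away from zero. For example, if $\cK$ is the unit sphere of a $k$-dimensional subspace, $\lambda>0$ and $k/m\to\alpha$, then its correlation with $\bx^*$ tends to $\lambda/\sqrt{\lambda^2+\alpha}$. The hypothesis of (ii) holds for logit noise, and for Gaussian noise combined with random bit flips.

\begin{remark}
The requirement $n\gg m$ can always be met by zero padding. Suppose that the signals lie in $\R^{n_0}$ with $n_0=O(m)$. Padding to length $n=m\,\mathrm{polylog}(m)$ gives $\Delta=o(\sqrt m)$ for {\em every} subset $\cK$ of the unit sphere of $\R^{n_0}$, and the matrix can still be applied in nearly linear time. The proportional regime is therefore covered.
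\end{remark}

\begin{remark}
Some gap between $m$ and $n$ is necessary. For (D1) with $m=n$, the norm $\|\bA\|$ is of order $\sqrt{n\log n}$, whereas $\|\bW\|\approx2\sqrt n$. Some mixing is also necessary. For $\bR_{[m]}\bC_\bg\bD_{\bxi}$ with $n\ge2m$, the first $m$ columns form a Gaussian Toeplitz matrix up to signs, and its norm is of order $\sqrt{m\log m}$ \cite{Meckes}. On the other hand, $\bH\bD_{\bep}$ can be omitted from (D1) if all columns of all $\bX_s$ have $\ell_\infty$ norm $\tilde O(n^{-1/2})$. In that case $\cX$ is itself a layer in the sense of Definition~\ref{def:layer}, and the proof is unchanged.
\end{remark}

\section{Proofs of Main Results}

We first collect standard tools, and then prove Lemma~\ref{lem:key}, Theorem~\ref{thm:main} and the corollaries in turn. The assumptions on $M$ allow us to take $n$ larger than any given constant.

\subsection{General Auxiliary Results}

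\begin{lemma}[Talagrand's inequality; see {\cite[Ch.~4]{Ledoux}}]\label{lem:tal}
If $\varphi_1,\dots,\varphi_N:\R^n\to[0,\infty)$ are convex and $\gamma$-Lipschitz, then each $\varphi_i(\bxi)-\E\varphi_i(\bxi)$ has sub-Gaussian norm at most $C\gamma$. Consequently,
\[
\big\|\max_i\varphi_i(\bxi)\big\|_{\log}\le\max_i\E\varphi_i(\bxi)+C\gamma\sqrt{\log(nN)} .
\]
\end{lemma}

\begin{lemma}[Decoupling {\cite[Thm.~8.11]{FR}}]\label{lem:dec}
Let $z_{ll'}$ be elements of a finite-dimensional vector space with $z_{ll}=0$, let $\varphi$ be convex, and let $\bxi'$ be an independent copy of $\bxi$. Then $\E\varphi(\sum_{l,l'}\xi_l\xi_{l'}z_{ll'})\le\E\varphi(4\sum_{l,l'}\xi_l\xi'_{l'}z_{ll'})$.
\end{lemma}

\begin{lemma}[Matrix Khintchine inequality {\cite[Thm.~4.1.1]{Tropp}}]\label{lem:nck}
For $\bZ_l\in\R^{m\times m}$, we have $\E\|\sum_l\xi_l\bZ_l\|\le\sqrt{2v\log(2m)}$, where $v=\max\{\|\sum_l\bZ_l^T\bZ_l\|,\|\sum_l\bZ_l\bZ_l^T\|\}$.
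\end{lemma}

\begin{lemma}[{\cite[Thm.~4]{Hoeffding}, \cite{Maurey}}]\label{lem:perm}
(a) For $\bz\in\R^n$ and a uniformly random $m$-subset $\Omega$, we have $\E\exp(\sum_{i\in\Omega}z_i)\le(\frac1n\sum_je^{z_j})^m$. (b) If a real function $\varphi$ on the permutations of $[n]$ changes by at most $\gamma$ under any transposition, then $\PP(|\varphi(\bPi)-\E\varphi(\bPi)|>C\gamma\sqrt n\,t)\le2e^{-t^2}$.
\end{lemma}

\begin{lemma}[{\cite[Thm.~4.1]{KMR}}]\label{lem:kmr}
Let $\alpha\in(0,1)$, and let $\Omega'\subseteq[n]$ be fixed with $|\Omega'|\ge C\alpha^{-2}M\log^4n$. With probability at least $1-n^{-3}$, all $M$-sparse unit vectors $\by$ satisfy $\big|\,\|\bR_{\Omega'}\bC_\bg\by\|_2^2/|\Omega'|-1\big|\le\alpha$.
\end{lemma}

We call a unitary matrix {\em flat} if all its entries have modulus $n^{-1/2}$. For flat $\bU$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\E\|\bU\bD_{\bxi}\ba\|_\infty\lesssim\|\ba\|_2/\sqrt n .
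\end{equation}
The eigenvalues of the normal matrix $\bC_\bg$ are Gaussian with variance $n$. Standard Gaussian tail bounds therefore give, for $\bB\in\{\bA,\bW\}$ and large $n$,
\begin{equation}\label{eq:crude}
\PP(\|\bB\|>n)\le n^{-3},\qquad\E(\|\bB\|-n)_+\le n^{-3}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key}}

Throughout this subsection, $\delta=\sqrt{M/n}$. A single randomized Hadamard transform does not flatten $e^M$ vectors simultaneously when $M>\sqrt n$. It does give the following weaker structure.

\begin{definition}\label{def:layer}
A {\em layer} is a finite set $\cL\subset\mathbb C^n$ such that every $\ba\in\cL$ satisfies $\|\ba\|_2\le2$ and $\|\ba\|_\infty\sqrt{\log(n|\cL|)}\lesssim\delta$. A set is {\em layered} if it is contained in the Minkowski sum of $O(\log n)$ layers.
\end{definition}

\begin{lemma}\label{lem:layer}
Let $\bU$ be flat, and let $\cV$ be a subset of the unit ball of $\mathbb C^n$ with $\log|\cV|\lesssim M$. Suppose that each $\bv\in\cV$ equals $\bU\by+\by'$ for some $\by,\by'$ with $\|\by\|_1\lesssim\sqrt M$ and $\|\by'\|_\infty\lesssim n^{-1/2}$. Then $\cV$ is layered. If $\cV$ is real, so are the layers.
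\end{lemma}

\begin{proof}
Let $K\lesssim\sqrt M$ bound $\|\by\|_1$. Then $\bU\by$ is a convex combination of the $4n$ vectors obtained by multiplying a column of $\bU$ by $\pm2K$ or $\pm2K\sqrt{-1}$. Each of these has $\ell_\infty$ norm $\tilde O(\delta)$. Draw $N\le M$ of them independently according to the convex weights. By Hoeffding's inequality, their average is within $\tilde O(\delta/\sqrt N)$ of $\bU\by$ in $\ell_\infty$ with positive probability. Since $n^{-1/2}\le\delta/\sqrt N$, the set $\cV$ is covered by $(4n)^N$ balls of $\ell_\infty$ radius $\tilde O(\delta/\sqrt N)$.

Hence, for $0\le\ell\le J:=\lfloor\log_2M\rfloor$, there is a map $\pi_\ell:\cV\to\cV$ with at most $(4n)^{2^\ell}$ values and $\|\bv-\pi_\ell\bv\|_\infty\lesssim2^{-\ell/2}\delta$. Put $\pi_{-1}\bv=\mathbf 0$ and $\pi_{J+1}\bv=\bv$, and note that $\|\bv\|_\infty\lesssim\delta$. For $0\le\ell\le J+1$, let $\cL_\ell=\{\pi_\ell\bv-\pi_{\ell-1}\bv:\bv\in\cV\}$. Then $\log(n|\cL_\ell|)\lesssim2^\ell$, and the elements of $\cL_\ell$ have $\ell_2$ norm at most $2$ and $\ell_\infty$ norm $\tilde O(2^{-\ell/2}\delta)$. These are the required layers.
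\end{proof}

\begin{lemma}\label{lem:omega}
Let $\cL$ be a fixed layer and let $\Omega$ be uniformly random. Give $[n]$ any abelian group structure. With probability at least $1-n^{-4}$,
\begin{equation}\label{eq:omega}
\sum_{i\in\Omega}|a_{j+i}|^2+\sum_{i\in\Omega}|a_{j-i}|^2\lesssim\delta^2\qquad\text{for all }\ba\in\cL,\ j\in[n].
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=\max_{\ba\in\cL}\|\ba\|_\infty$, which we may assume is positive. By Lemma~\ref{lem:perm}(a) and the inequality $e^z\le1+2z$ on $[0,1]$,
\[
\E\exp\Big(\gamma^{-2}\sum_{i\in\Omega}|a_{j\pm i}|^2\Big)\le\exp\Big(\frac{8m}{n\gamma^2}\Big).
\]
By Markov's inequality and a union bound, with probability at least $1-n^{-4}$ all $2n|\cL|$ sums are at most $8m/n+\gamma^2\log(2n^5|\cL|)\lesssim\delta^2$.
\end{proof}

\textbf{Overview of the proof}: Each design has a random diagonal matrix in the middle. Thus $\langle\bu,\bA\bx\rangle$ is a random linear form in the entrywise product of two vectors $\bp(\bu)$ and $\bq(\bx)$. We show that each of these vectors has bounded entries, apart from a part of $\ell_2$ norm $\tilde O(\delta)$, and we define $\bc(\bu,\bx)$ by discarding those parts. The main step is to show that the entries coming from $\bp$ are uniformly uncorrelated with those coming from $\bq$, so that the covariance factorizes. Every logarithmic loss is multiplied by $\delta$.

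\begin{proof}[Proof of Lemma~\ref{lem:key}]
\textbf{A common representation}: For (D1), give $[n]$ the operation of addition modulo $n$, and let $\bF$ be the unitary Fourier matrix. For (D2) and (D3), use bitwise addition modulo $2$, and let $\bF=\bH$. We identify $\bu\in\R^m$ with its extension $\bR_\Omega^T\bu$ by zeros. For real vectors, define $(\bu\star\by)_j=\sum_iu_iy_{j+i}$ and $(\bu*\by)_j=\sum_iu_iy_{j-i}$. In both groups,
\begin{equation}\label{eq:conv}
\bF(\bu\star\by)=\sqrt n\,\overline{\bF\bu}\circ\bF\by,\qquad\bF(\bu*\by)=\sqrt n\,\bF\bu\circ\bF\by .
\end{equation}
Set
\[
\bq(\bx)=\bF\bD_{\bxi}\bH\bD_{\bep}\bx,\qquad
\bp(\bu)=\begin{cases}\bF\bR_\Omega^T\bu&\text{for (D1), (D3)},\\ n^{-1/2}\bPi^T\bC_\bg^T\bR_\Omega^T\bu&\text{for (D2)}.\end{cases}
\]
Let $\bT=\bF$ for (D1), and $\bT=\bI$ otherwise. Then
\begin{equation}\label{eq:rep}
\langle\bu,\bA\bx\rangle=\big\langle\bze,\ \sqrt n\,\bT^*\big(\overline{\bp(\bu)}\circ\bq(\bx)\big)\big\rangle .
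\end{equation}
This is immediate for (D2) and (D3). For (D1), it follows from $\langle\bu,\bR_\Omega\bC_\bg\by\rangle=\langle\bg,\bu\star\by\rangle$ and \eqref{eq:conv}.

\textbf{Useful high-probability events}: Each of the following holds with probability $1-O(n^{-3})$.

{\em (a) The set $\cV=\bH\bD_{\bep}\cX$ is layered.} Consider the norm
\[
\|\bv\|_\diamond=\inf\big\{\|\by\|_1/\sqrt M+\sqrt n\,\|\by'\|_\infty:\ \bv=\bH\by+\by'\big\}.
\]
For $\bx\in\cX$ and $\bz\in\R^n$, we have $\|\bH\bD_\bz\bx\|_\diamond\le\|\bz\circ\bx\|_1/\sqrt M\le\|\bz\|_2/\sqrt M$. Thus $\bep\mapsto\|\bH\bD_{\bep}\bx\|_\diamond$ is convex and $M^{-1/2}$-Lipschitz. Its mean is $\tilde O(1)$ by \eqref{eq:hoeff}. Lemma~\ref{lem:tal} gives $\max_{\bv\in\cV}\|\bv\|_\diamond\lesssim1$, so Lemma~\ref{lem:layer} applies. We condition on such an $\bep$, and fix real layers for $\cV$.

{\em (b) We have $\|\bq(\bx)\|_{[M]}\lesssim\delta$ for all $\bx\in\cX$.} Let $\ba$ belong to a layer $\cL$ of $\cV$. The function $\bxi\mapsto\|\bF\bD_{\bxi}\ba\|_{[M]}$ is convex and $\|\ba\|_\infty$-Lipschitz, and its mean is at most $\sqrt M\,\E\|\bF\bD_{\bxi}\ba\|_\infty\lesssim\delta$. By Lemma~\ref{lem:tal},
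\begin{equation}\label{eq:spread}
\Big\|\max_{\ba\in\cL}\|\bF\bD_{\bxi}\ba\|_{[M]}\Big\|_{\log}\lesssim\delta .
\end{equation}
Summing over the layers proves (b).

{\em (c) For all $\bu,\bu'\in B_2^m$, we have $\|\bp(\bu)\|_2\le2$, $\|\bp(\bu)\|_{[M]}\lesssim\delta$, and $\bp(\bu)^*\bp(\bu')=\langle\bu,\bu'\rangle+\tilde O(\delta)$.} For (D1) and (D3), the map $\bp$ is an isometry, so only the second claim needs proof. For each support of size $M$, take a $\frac12$-net of the complex unit vectors with that support, and let $\mathcal Y$ be the union of these nets. Then $\log|\mathcal Y|\lesssim M$, and by duality,
\[
\|\bp(\bu)\|_{[M]}\le2\max_{\by\in\mathcal Y}\|\bR_\Omega\bF^*\by\|_2 .
\]
The set $\bF^*\mathcal Y$ is layered by Lemma~\ref{lem:layer}. Applying Lemma~\ref{lem:omega} to each layer bounds the right-hand side by $\tilde O(\delta)$.

For (D2), apply Lemma~\ref{lem:kmr} with $\alpha=\frac12$ to a set $\Omega'\supseteq\Omega$ of size $O(M\log^4n)$. This gives $\|\bR_\Omega\bC_\bg\by\|_2\lesssim\sqrt M$ for all $M$-sparse unit vectors $\by$, and the second claim follows by duality. Next apply Lemma~\ref{lem:kmr} to the Gaussian circulant matrix $\bC_\bg^T$, with $\Omega'=[n]$ and $\alpha=C\delta\log^2n$. This gives $\|n^{-1}\bR_\Omega\bC_\bg\bC_\bg^T\bR_\Omega^T-\bI\|\le\alpha$, which implies the other two claims.

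{\em (d) For (D1) and (D3), the bound \eqref{eq:omega} holds for every layer of $\cV$.} This follows from Lemma~\ref{lem:omega}, since $\cV$ is independent of $\Omega$.

\textbf{Dividing the bilinear form into three terms}: Fix a deterministic $\kappa=\tilde O(1)$ such that the bounds on $\|\cdot\|_{[M]}$ in (b) and (c) are at most $\kappa\delta$. For $\by\in\mathbb C^n$, let $\by^\sharp$ retain the entries of modulus greater than $\kappa/\sqrt n$, and let $\by^\flat=\by-\by^\sharp$. If $\|\by\|_{[M]}\le\kappa\delta$, then fewer than $M$ entries are retained. Hence, for $\by=\bp(\bu)$ or $\by=\bq(\bx)$,
\begin{equation}\label{eq:split}
\|\by^\flat\|_\infty\le\kappa/\sqrt n,\qquad\|\by^\sharp\|_2\le\kappa\delta .
\end{equation}
Abbreviating $\bp=\bp(\bu)$ and $\bq=\bq(\bx)$, we define
\[
\bc(\bu,\bx)=\sqrt n\,\bT^*\big(\overline{\bp^\flat}\circ\bq^\flat\big).
\]
This vector does not depend on $\bze$. It is real, because truncation by modulus, conjugation and entrywise products all preserve the conjugate symmetry of Fourier transforms of real vectors. For (D2) and (D3), we have $\|\bc(\bu,\bx)\|_\infty\le\kappa^2/\sqrt n$.

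By \eqref{eq:rep}, the difference in \eqref{eq:approx} equals $\langle\bze,\bT^*\bz_1\rangle+\langle\bze,\bT^*\bz_2\rangle$, where
\[
\bz_1=\sqrt n\big(\overline{\bp^\flat}\circ\bq^\sharp+\overline{\bp^\sharp}\circ\bq^\flat\big),\qquad\bz_2=\sqrt n\,\overline{\bp^\sharp}\circ\bq^\sharp .
\]
By \eqref{eq:split}, $\|\bz_1\|_2\le2\kappa^2\delta$ and $\|\bz_2\|_1\le\sqrt n\,\kappa^2\delta^2$. Since $\bze$ is sub-Gaussian and independent of $\bz_1$, a union bound over $e^{2M}$ pairs gives $|\langle\bze,\bT^*\bz_1\rangle|\lesssim\delta\sqrt M$ for all of them, with probability $1-O(n^{-3})$. With the same probability, $\|\bT\bze\|_\infty\lesssim1$, and so $|\langle\bze,\bT^*\bz_2\rangle|\lesssim\sqrt n\,\delta^2$. Both bounds equal $M/\sqrt n$, which proves \eqref{eq:approx}.

\textbf{Reducing the covariance to a centered sum}: Write $\bp'=\bp(\bu')$ and $\bq'=\bq(\bx')$, and set
\[
\mu=\sum_j\overline{p_j^\flat}\,p_j'^\flat,\qquad\bw=\bw(\bu,\bu')=n\,\overline{\bp^\flat}\circ\bp'^\flat-\mu\mathbf 1 .
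\]
Then $\sum_jw_j=0$ and $\|\bw\|_\infty\lesssim1$, and
\[
\langle\bc(\bu,\bx),\bc(\bu',\bx')\rangle=\mu\sum_jq_j^\flat\,\overline{q_j'^\flat}+\sum_jw_j\,q_j^\flat\,\overline{q_j'^\flat}.
\]
The first term is $\langle\bu,\bu'\rangle\langle\bx,\bx'\rangle+\tilde O(\delta)$, by \eqref{eq:split}, (c), and the fact that $\bq$ is an isometry. It remains to show that, with probability $1-O(n^{-3})$,
\begin{equation}\label{eq:goal}
\max_{\bu,\bu'\in\cU}\ \max_{\bx,\bx'\in\cX}\Big|\sum_jw_j\,q_j^\flat\,\overline{q_j'^\flat}\Big|\lesssim\delta .
\end{equation}

For (D2), condition on $\bg,\bxi,\bep$. Then $\bw$ is a uniformly random permutation of a fixed vector with zero sum. The sum in \eqref{eq:goal} therefore has mean zero, and it changes by $\tilde O(1/n)$ under a transposition. Lemma~\ref{lem:perm}(b) with $t=C\sqrt M$ and a union bound give \eqref{eq:goal}.

\textbf{Bounding the centered sum for (D1) and (D3)}: Condition on $\bep$ and $\Omega$ satisfying (a), (c) and (d). This fixes the vectors $\bw$ and leaves $\bxi$ unconditioned. For $\by,\bh\in\R^n$, define
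\[
N(\by,\bh)=\max_{\bu,\bu'\in\cU}\Big|\sum_jw_j\,(\bF\by)_j\,\overline{(\bF\bh)_j}\Big| .
\]
This is a seminorm in each argument, and $N(\by,\bh)\lesssim\|\by\|_2\|\bh\|_2$. It is symmetric, since $\overline{\bw(\bu,\bu')}=\bw(\bu',\bu)$. On the event (b), removing the truncation from $\bq$ and $\bq'$ in \eqref{eq:goal} costs $\tilde O(\delta)$. It is therefore enough to prove
\begin{equation}\label{eq:chaos}
\Big\|\max_{\bv,\bv'\in\cV}N(\bD_{\bxi}\bv,\bD_{\bxi}\bv')\Big\|_{\log}\lesssim\delta .
\end{equation}

We first claim that, for any $\ba$ in a layer of $\cV$ and any fixed $\bh\in\R^n$ with $\|\bh\|_2\le2$,
\begin{equation}\label{eq:claim}
\E\,N(\bD_{\bxi}\ba,\bh)\lesssim\delta+\nu,\qquad\text{where }\nu=\|\bF\bh\|_{[M]} .
\end{equation}
Write $\bh=\bh^0+\bh^1$, where $\bF\bh^1$ retains the entries of $\bF\bh$ of modulus greater than $\nu/\sqrt M$. As before, both parts are real, $\|\bh^1\|_2\le\nu$, and $\|\bF\bh^0\|_\infty\le\nu/\sqrt M$. The part $\bh^1$ contributes $\tilde O(\nu)$.

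For the part $\bh^0$, we replace $\bw$ by its untruncated version $\bw^0=n\,\overline\bp\circ\bp'-\langle\bu,\bu'\rangle\mathbf 1$. By \eqref{eq:split} and the Cauchy--Schwarz inequality, $\|\bw-\bw^0\|_1\lesssim n\delta$. Uniformly in $\bu,\bu'$, the replacement therefore costs at most
\[
\tilde O(n\delta)\cdot\|\bF\bD_{\bxi}\ba\|_\infty\cdot\nu/\sqrt M ,
\]
whose mean is $\tilde O(\nu)$ by \eqref{eq:hoeff}. With $\by=\bD_{\bxi}\ba$, Parseval's identity and \eqref{eq:conv} give
\begin{align*}
\sum_jw_j^0(\bF\by)_j\overline{(\bF\bh^0)_j}
&=\langle\bu\star\by,\bu'\star\bh^0\rangle-\langle\bu,\bu'\rangle\langle\by,\bh^0\rangle\\
&=\bu^T\Big(\sum_l\xi_la_l\bZ_l\Big)\bu'-\langle\bu,\bu'\rangle\langle\by,\bh^0\rangle ,
\end{align*}
where $\bZ_l=(h^0_{l-i+i'})_{i,i'\in\Omega}$. For the last term, $\E|\langle\by,\bh^0\rangle|\le2\|\ba\|_\infty\lesssim\delta$. For a unit vector $\bz$ supported on $\Omega$, we have $(\bZ_l\bz)_i=(\bz\star\bh^0)_{l-i}$. By (d) and \eqref{eq:conv},
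\[
\sum_la_l^2\|\bZ_l\bz\|_2^2=\sum_j(\bz\star\bh^0)_j^2\sum_{i\in\Omega}a_{j+i}^2\lesssim\delta^2\,n\|\bF\bh^0\|_\infty^2\le\nu^2 .
\]
Similarly, $(\bZ_l^T\bz)_i=(\bz*\bh^0)_{l+i}$, so that
\[
\sum_la_l^2\|\bZ_l^T\bz\|_2^2=\sum_j(\bz*\bh^0)_j^2\sum_{i\in\Omega}a_{j-i}^2\lesssim\nu^2 .
\]
Lemma~\ref{lem:nck} now gives $\E\|\sum_l\xi_la_l\bZ_l\|\lesssim\nu$, and \eqref{eq:claim} follows.

\textbf{Combining terms}: Each sum in \eqref{eq:chaos} is a quadratic form in $\bxi$. The coefficient of $\xi_l^2$ is $v_lv_l'\cdot\frac1n\sum_jw_j=0$. By Lemma~\ref{lem:dec}, we may replace the second occurrence of $\bxi$ by an independent copy $\bxi'$, at the cost of a factor $4$. After expanding $\bv$ and $\bv'$ in layers, it suffices to bound
\[
\Big\|\max_{\ba\in\cL,\,\ba'\in\cL'}N(\bD_{\bxi}\ba,\bD_{\bxi'}\ba')\Big\|_{\log}
\]
by $\tilde O(\delta)$ for each of the $O(\log^2n)$ pairs of layers $\cL,\cL'$. By symmetry, assume $|\cL'|\le|\cL|$. Given $\bxi'$, the maximum is over at most $|\cL|^2$ convex functions of $\bxi$, each with Lipschitz constant $\tilde O(\max_{\ba\in\cL}\|\ba\|_\infty)$. By Lemma~\ref{lem:tal}, Definition~\ref{def:layer} and \eqref{eq:claim}, its conditional $\|\cdot\|_{\log}$ norm is
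\[
\tilde O\Big(\delta+\max_{\ba'\in\cL'}\|\bF\bD_{\bxi'}\ba'\|_{[M]}\Big).
\]
Taking the norm over $\bxi'$ and using \eqref{eq:spread} proves \eqref{eq:chaos}. Finally, let $\cE$ be the intersection of (a)--(d) and \eqref{eq:goal}. None of these events involves $\bze$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For a smooth function $\Psi:\R^S\to\R$, let $|D^j\Psi|$ denote the sum of $|\partial_{s^1}\cdots\partial_{s^j}\Psi|$ over all $s^1,\dots,s^j\in S$. We need one further lemma.

\begin{lemma}\label{lem:smooth}
Let $\Psi(\by)=\Q_1\cdots\Q_d(\alpha_s+y_s)$, where the $\alpha_s$ are constants and all quantifier parameters have modulus at most $\beta<\infty$. For $1\le j\le4$ and $|z|\le\beta$,
\[
|D^j\Psi|\le C_d\beta^{j-1},\qquad|D^je^{z\Psi}|\le C_d|z|\beta^{j-1}e^{z\Psi}.
\]
\end{lemma}

\begin{proof}
Consider first a single quantifier $\Q$ with parameter $\beta_1$. Its gradient is a probability vector $(\pi_s)$, and $\partial_{s'}\pi_s=\beta_1\pi_s(\mathbf 1\{s=s'\}-\pi_{s'})$. Repeated differentiation gives $|D^j\Q|\le C\beta^{j-1}$ for $j\le4$. In general, write $\Psi=\Q_1(\Psi_{s_1})$. Fa\`a di Bruno's formula bounds $|D^j\Psi|$ by
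\[
\sum_{\mathcal P}|D^{|\mathcal P|}\Q_1|\prod_{I\in\mathcal P}\max_{s_1}|D^{|I|}\Psi_{s_1}|,
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$. By induction on $d$, each term is at most $C_d\beta^{|\mathcal P|-1}\beta^{j-|\mathcal P|}$. The same formula, with the outer function $e^{z\,\cdot}$, gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof, the constant factor in $\lesssim$ may depend on $d$, but the power of $\log n$ does not. Quantifiers are $1$-Lipschitz in the $\ell_\infty$ norm, which we use repeatedly.

\textbf{Reduction to linear functions}: Let $\mathcal Z$ be an $n^{-1}$-net of the Frobenius ball of radius $n\sqrt d$ in $\R^{m\times d}$, and let $\mathcal T$ be an $n^{-2}$-net of the unit ball. Both can be chosen with at most $\exp(C_dm\log n)$ points. Define
\[
\tilde f_s(\bY)=\min_{\bZ\in\mathcal Z}\ \max_{\bU\in\mathcal T}\ \big[f_s(\bZ)+\langle\bU,\bY-\bZ\rangle\big].
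\]
Since $f_s(\bY)\le f_s(\bZ)+\|\bY-\bZ\|_{\rm F}\le f_s(\bY)+2\|\bY-\bZ\|_{\rm F}$, we have $|\tilde f_s(\bY)-f_s(\bY)|\le2\sqrt d/n$ whenever $\|\bY\|_{\rm F}\le n\sqrt d$.

Let $\tilde\Phi$ be obtained from $\Phi$ by replacing $f_s$ with $\tilde f_s$. Both functions are $\sqrt d$-Lipschitz in the operator norm, so
\begin{equation}\label{eq:lin}
|\tilde\Phi(\bB)-\Phi(\bB)|\le2\sqrt d\,\big(n^{-1}+(\|\bB\|-n)_+\big).
\end{equation}
From now on, $s$ ranges over $S'=S\times\mathcal Z\times\mathcal T$. Then $\tilde\Phi(\bB)=\Q_1\cdots\Q_{d+2}(\alpha_s+Y_s(\bB))$, where the $\alpha_s$ are constants and
\[
Y_s(\bB)=\langle\bU_s,\bB\bX_s\rangle=\sum_{i=1}^d\langle\bu_{s,i},\bB\bx_{s,i}\rangle .
\]
Here $\bu_{s,i}\in B_2^m$ and $\bx_{s,i}\in B_2^n$ are the columns of $\bU_s$ and $\bX_s$. Each $Y_s$ is $1$-Lipschitz in $\|\cdot\|_{\rm F}$.

\textbf{Applying Lemma~\ref{lem:key}}: Apply the lemma to the sets of these columns, with $\lceil C_dM\log n\rceil$ in place of $M$. This is permitted when $\Lambda$ is large enough. Put $\bc_s=\sum_i\bc(\bu_{s,i},\bx_{s,i})$ and $\hat Y_s=\langle\bze,\bc_s\rangle$. With probability $1-O(n^{-3})$,
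\begin{equation}\label{eq:close}
\max_s|Y_s(\bA)-\hat Y_s|\lesssim M/\sqrt n .
\end{equation}
On $\cE$, we have
\begin{equation}\label{eq:cov2}
\max_{s,s'}\big|\langle\bc_s,\bc_{s'}\rangle-\E[Y_s(\bW)Y_{s'}(\bW)]\big|\lesssim\sqrt{M/n}.
\end{equation}
For (D2) and (D3), we also have $\gamma:=\max_s\|\bc_s\|_\infty\lesssim n^{-1/2}$.

\textbf{Smoothing}: Let $\beta=(Mn)^{1/4}$. In $\by\mapsto\Q_1\cdots\Q_{d+2}(\alpha_s+y_s)$, replace every parameter of modulus greater than $\beta$ by $\pm\beta$, keeping its sign, and call the result $\Psi$. A quantifier over $S_i$ with parameter at least $\beta$ lies between the maximum and the maximum plus $\beta^{-1}\log|S_i|$. The analogous statement holds for negative parameters. Hence, for every $\bB$,
\begin{equation}\label{eq:soft}
|\Psi(Y(\bB))-\tilde\Phi(\bB)|\le\beta^{-1}\log|S'|\lesssim M/\beta .
\end{equation}

\textbf{Comparing exponential moments}: Condition on the randomness other than $\bze$, and assume that $\cE$ holds. Let $|z|\le t_0:=\sqrt{6\log n}$ and $P=e^{z\Psi}$. For large $n$, we have $|z|\le\beta$. Let $\check Y_s=\langle\bh,\bc_s\rangle$, where $\bh\sim\mathcal N(\mathbf 0,\bI_n)$ is independent of everything else.

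For (D1), the vectors $\hat Y$ and $\check Y$ have the same law. For (D2) and (D3), we replace the $\zeta_j$ by the $h_j$ one at a time. At step $j$, let $\varphi(y)$ be the value of $P$ as a function of the $j$-th variable, with the others fixed. For large $n$ we have $|z|\gamma\le1$, so $e^{-|y|}\le\varphi(y)/\varphi(0)\le e^{|y|}$. Lemma~\ref{lem:smooth} then gives
\[
|\varphi^{(4)}(y)|\le C_d|z|\beta^3\gamma^4e^{|y|}\varphi(0).
\]
The first three moments of $\zeta_j$ and $h_j$ agree. By Taylor's theorem,
\[
|\E\varphi(\zeta_j)-\E\varphi(h_j)|\le C_d|z|\beta^3\gamma^4\,\E\varphi(0).
\]
Both expectations on the left are at least $e^{-1}\E\varphi(0)$, by Jensen's inequality. Their logarithms therefore differ by at most $C_d|z|\beta^3\gamma^4$. Summing over $j$ gives
\begin{equation}\label{eq:lind}
|\log\E P(\hat Y)-\log\E P(\check Y)|\lesssim|z|\beta^3/n .
\end{equation}

Next, let $Y^\sigma=\sqrt\sigma\,\check Y+\sqrt{1-\sigma}\,Y(\bW)$ for $\sigma\in[0,1]$. Gaussian integration by parts gives
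\[
\frac{\mathrm d}{\mathrm d\sigma}\E P(Y^\sigma)=\frac12\sum_{s,s'}\big(\langle\bc_s,\bc_{s'}\rangle-\E[Y_s(\bW)Y_{s'}(\bW)]\big)\,\E\,\partial_s\partial_{s'}P(Y^\sigma).
\]
By \eqref{eq:cov2} and Lemma~\ref{lem:smooth}, the right-hand side is $\tilde O(|z|\beta\sqrt{M/n})\,\E P(Y^\sigma)$. Hence
\begin{equation}\label{eq:interp}
|\log\E P(\check Y)-\log\E P(Y(\bW))|\lesssim|z|\beta\sqrt{M/n}.
\end{equation}

\textbf{Combining terms}: Our choice of $\beta$ gives
\[
M/\beta=\beta^3/n=\beta\sqrt{M/n}=M^{3/4}n^{-1/4}=:\Delta_0 .
\]
Let $\mu_0=\E\Psi(Y(\bW))$. The function $\Psi(Y(\cdot))$ is $1$-Lipschitz, so Gaussian concentration gives $\log\E P(Y(\bW))\le z\mu_0+z^2/2$. Together with \eqref{eq:lind} and \eqref{eq:interp}, this yields
\[
\log\E e^{z(\Psi(\hat Y)-\mu_0)}\le z^2/2+|z|\Delta_1,\qquad\text{where }\Delta_1\lesssim\Delta_0 .
\]
Taking $z=\pm t$ shows that $\PP(|\Psi(\hat Y)-\mu_0|>\Delta_1+t)\le2e^{-t^2/2}$ for $t\le t_0$.

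By \eqref{eq:crude}, \eqref{eq:lin} and \eqref{eq:soft}, we have $|\mu_0-\E\Phi(\bW)|\lesssim\Delta_0$. The same bounds and \eqref{eq:close} give $|\Phi(\bA)-\Psi(\hat Y)|\lesssim\Delta_0$ with probability $1-O(n^{-3})$. Removing the conditioning, the left-hand side of \eqref{eq:main} is at most $2e^{-t^2/2}+O(n^{-3})$ for $t\le t_0$. For $t>t_0$, it is at most its value at $t_0$, which is $O(n^{-3})$. This proves \eqref{eq:main}.
\end{proof}

\subsection{Proofs of the Corollaries}

If $\|\bB\|\le n$, then rounding $\bx\in\cK$ to a nearest point of $\cK_0$ moves $\bB\bx$ by at most $1/n$.

\begin{proof}[Proof of Corollary~\ref{cor:gordon}]
The maximum and the minimum of $\|\bB\bx\|_2$ over $\bx\in\cK_0$ are criteria. By Gordon's theorem \cite{Gordon}, their expectations for $\bB=\bW$ lie in $[\sqrt m-1-\omega(\cK),\sqrt m+\omega(\cK)]$. Apply Theorem~\ref{thm:main} to both, and use \eqref{eq:crude} to pass from $\cK_0$ to $\cK$.
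\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Consider the criterion
\[
\Phi(\bB)=\min_{\tilde\bb\in\{\pm1\}^m}\ \max_{\hat\bx\in\cK_0}\ \min_{\bx\in\cK_0}\ \begin{cases}\dist(\bB\bx,\cC_{\tilde\bb})&\text{if }\|\bx-\hat\bx\|_2>\rho+\frac1{2n},\\ \eta'\sqrt m&\text{otherwise}.\end{cases}
\]
It satisfies two implications:
\begin{align}
\Err_\bB(\eta')\le\rho\ &\Longrightarrow\ \Phi(\bB)\ge\eta'\sqrt m,\label{eq:imp1}\\
\|\bB\|\le n\ \text{ and }\ \Phi(\bB)>\eta\sqrt m+\tfrac1n\ &\Longrightarrow\ \Err_\bB(\eta)\le\rho+\tfrac1n .\label{eq:imp2}
\end{align}
For \eqref{eq:imp1}, take a decoder with error at most $\rho+n^{-2}$, and round its output to $\cK_0$. The error is then at most $\rho+\frac1{2n}$. Any $\bx$ farther than this from the output must have $\dist(\bB\bx,\cC_{\tilde\bb})>\eta'\sqrt m$. For \eqref{eq:imp2}, decode $\tilde\bb$ to a maximizing $\hat\bx$. If $\dist(\bB\bx,\cC_{\tilde\bb})\le\eta\sqrt m$, then the rounding $\bx_0$ of $\bx$ has $\dist(\bB\bx_0,\cC_{\tilde\bb})<\Phi(\bB)$. This forces $\|\bx_0-\hat\bx\|_2\le\rho+\frac1{2n}$.

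By Gaussian concentration, $\Phi(\bW)$ deviates from its mean by more than $2$ in a given direction with probability at most $e^{-2}<\frac14$. In case (i), \eqref{eq:imp1} therefore gives $\E\Phi(\bW)\ge\eta'\sqrt m-2$. By Theorem~\ref{thm:main} and \eqref{eq:crude}, with probability at least $p_t$ we have $\Phi(\bA)\ge\eta\sqrt m+1$ and $\|\bA\|\le n$, and \eqref{eq:imp2} applies.

In case (ii), \eqref{eq:imp2} and \eqref{eq:crude} give $\E\Phi(\bW)\le\eta\sqrt m+\frac1n+2$. Hence $\Phi(\bA)<\eta'\sqrt m$ with probability at least $p_t$, and we conclude by \eqref{eq:imp1}.

Part (iii) follows from (i) with $\eta=c\rho^{3/2}$ and the Gaussian estimate in the Appendix.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For (i), let $\psi(\bb,\by,\by')=\langle\bb,\by'\rangle$. For (ii), extend $\ell(b,y)=\log\PP(\theta(y)=b)$ affinely to $b\in[-1,1]$, and let $\psi(\bb,\by,\by')=\sum_i(\ell(b_i,y_i')-\ell(b_i,y_i))$. With $\Pi$ denoting the prior, define respectively
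\[
V(\bB)=\frac1m\sup_{\bx\in\cK'}\psi\big(\theta(\bB\bx^*),\bB\bx^*,\bB\bx\big),\qquad
V(\bB)=\frac1m\log\int e^{\psi(\theta(\bB\bx^*),\bB\bx^*,\bB\bx)}\,\mathrm d\Pi(\bx).
\]
We condition on $\bx^*$ and on the noise $(\tau_i,e_i)$, and show that $V(\bA)-V(\bW)\to0$ in probability, uniformly in these values.

Let $Z(\bB)=\sup_{\bx\in\cK}\|\bB\bx\|_2/\sqrt m$. By Corollary~\ref{cor:gordon} and its Gaussian counterpart, there is a constant $R$ such that $Z(\bA),Z(\bW)\le R$ with probability tending to one. On the set where $\|\bb\|_\infty\le1$ and $\|\by\|_2,\|\by'\|_2\le R\sqrt m$, the function $\psi$ is $O(\sqrt m)$-Lipschitz.

Fix $\varepsilon\in(0,1)$, and define $V_\varepsilon$ by making three changes in $V$. Replace $\sign(y)$ by $\max\{-1,\min\{1,y/\varepsilon\}\}$, project the last two arguments of $\psi$ onto the ball of radius $R\sqrt m$, and round $\bx$ to $\cK_0$. Then $\sqrt m\,V_\varepsilon$ is $O(1/\varepsilon)$ times a criterion with $\bX_s=[\bx^*,\bx]/\sqrt2$. Since $\Delta=o(\sqrt m)$, Theorem~\ref{thm:main} and Gaussian concentration give $V_\varepsilon(\bA)-V_\varepsilon(\bW)\to0$ in probability.

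Let $\chi$ be the piecewise linear function that equals $1$ on $[-\varepsilon,\varepsilon]$ and $0$ outside $[-2\varepsilon,2\varepsilon]$. The number of signs affected by the first change is at most $\sum_i\chi((\bB\bx^*)_i+e_i)$. This sum is $\sqrt m/\varepsilon$ times a criterion, and its mean for $\bB=\bW$ is at most $2\varepsilon m$. It is therefore at most $3\varepsilon m$ for both matrices, with probability tending to one. Thus $|V-V_\varepsilon|=O(\sqrt\varepsilon)+o(1)$ for both matrices, with probability tending to one. Letting $\varepsilon\to0$ shows that $V(\bA)-V(\bW)\to0$ in probability.

For (i), let $\bb'=\theta(\bW\bx^*)$. Given $\bW\bx^*$ and the noise, $\bW^T\bb'$ has the law of $\langle\bb',\bW\bx^*\rangle\bx^*+\sqrt m\,(\bh-\langle\bh,\bx^*\rangle\bx^*)$. The law of large numbers and Gaussian concentration give $V(\bW)-\Gamma(\cK')\to0$ in probability.

For (ii), the two mutual informations are $-m\E V(\bA)$ and $-m\E V(\bW)$, and $|V(\bB)|=O(Z(\bB))$. Integrating the bound of Corollary~\ref{cor:gordon} over $t\in[0,n]$ and using \eqref{eq:crude} gives $\E(Z(\bA)-R)_+=O(m^{-1/2})$ for $R$ large enough. The same holds for $\bW$. Convergence in probability therefore implies $\E V(\bA)-\E V(\bW)\to0$.
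\end{proof}

\section{Conclusion and Future Work}

We have shown that pre-processed partial Gaussian circulant matrices, as well as subsampled triple Hadamard transforms, reproduce the leading-order value of every criterion whose size is at most $n/\mathrm{polylog}(n)$. For 1-bit CS with generative priors, the fast matrix therefore costs nothing to leading order in robust uniform recovery or in mutual information.

The comparison is insensitive to perturbations of the measurements of norm $\Delta$, so it does not transfer statements that fail under such perturbations, such as bare injectivity. It also does not address the cost of optimizing over $\cK$. We have not optimized the power of $\log n$, and we do not know whether the exponent $\frac14$ is sharp. It would be of interest to replace the covering number of $\cK$ by its Gaussian width, and to decide whether random row sampling makes the Hadamard step unnecessary for all signals.

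\appendix[A Gaussian Estimate for Corollary~\ref{cor:uniform}]

We show that, under the assumptions of Corollary~\ref{cor:uniform}(iii), $\Err_\bW(2c\rho^{3/2})\le\rho$ with probability at least $\frac12$. The argument is a version of that in \cite{LGTS} with a margin.

Let $\alpha=c\rho^{3/2}$, and let $\cK_1$ be the image under $G$ of a smallest $(\alpha/L)$-net of $B_2^k(r)$. Then $\log|\cK_1|=O(k\log(2+Lr/\rho))$. For each $\bx\in\cK$, choose a preimage, and let $\bx_1\in\cK_1$ be the image of a nearest net point. The differences $\bx-\bx_1$ have norm at most $\alpha$. For $\varepsilon\le\alpha$, they can be covered by $|\cK_1|(3\alpha/\varepsilon)^k$ balls of radius $\varepsilon$. Since $m\ge k+\log|\cK_1|$, Dudley's and Chevet's inequalities give
\[
\sup_{\bx\in\cK}\|\bW(\bx-\bx_1)\|_2\le C_0\alpha\sqrt m
\]
with probability at least $\frac34$, where $C_0$ does not depend on $c$.

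Now let $\bx_1,\bx_1'\in\cK_1$ be at distance at least $\rho/2$. For a standard Gaussian vector $\bh$, the variables $\langle\bh,\bx_1-\bx_1'\rangle$ and $\langle\bh,\bx_1+\bx_1'\rangle$ are independent. With probability at least $c_0\rho$, the first exceeds $\rho/2$ and the second has modulus less than $\rho/4$. In that case $\langle\bh,\bx_1\rangle>\rho/8$ and $\langle\bh,\bx_1'\rangle<-\rho/8$. By the Chernoff bound and a union bound, with probability at least $\frac34$, every such pair is separated in this way by at least $c_0\rho m/2$ rows of $\bW$.

Assume that both events hold. Suppose that $\bx,\bx'\in\cK$ satisfy $\|\bx-\bx'\|_2>\rho$, and that $\bW\bx$ and $\bW\bx'$ are within distance $2\alpha\sqrt m$ of the same set $\cC_{\tilde\bb}$. Then $\|\bx_1-\bx_1'\|_2\ge\rho/2$, and $\bW\bx_1,\bW\bx_1'$ are within $(C_0+3)\alpha\sqrt m$ of two vectors $\by,\by'\in\cC_{\tilde\bb}$. The signs of $\by$ and $\by'$ differ in at most $2\varsigma m\le c_0\rho m/4$ places. On each of the remaining separating rows, one of $\by,\by'$ differs from its counterpart by at least $\rho/8$. Hence
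\[
2(C_0+3)^2c^2\rho^3m\ge\frac{c_0\rho m}4\cdot\frac{\rho^2}{64},
\]
which is false for small $c$. A decoder that outputs any $\bx\in\cK$ with $\dist(\bW\bx,\cC_{\tilde\bb})\le2\alpha\sqrt m$ therefore has error at most $\rho$.

\end{document}
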